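# Lower Bounds and Algorithms for Weighted Max-Min Fair Bandwidth Allocation under Commodity Departures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a network shared by K commodities that leave in an unknown order, we ask how well weighted max-min fairness can be maintained without lowering the rates of those that stay. Allocations are compared coordinate by coordinate after sorting. We assume that the number of links and the integer capacities and weights are polynomial in K. The best possible ratio is then Θ(log² K). The lower bound holds on trees, and also with unit weights in directed networks with unique paths. The matching algorithm works in every network and never reroutes. We also determine what rate cuts can buy. For fixed θ, a total of K^θ cuts leaves the best ratio at Θ(log² K) when θ < 1. When 1 < θ < 2 and rerouting is free, the best ratio is Θ(log K).

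## I. INTRODUCTION

Bandwidth is easier to grant than to take back. When a client leaves a network, the operator would like to distribute the freed capacity without disturbing anyone else, while keeping the allocation fair.

Allalouf and Shavitt [1] give centralized and distributed algorithms for routing and weighted max-min fair allocation. For a departing commodity they propose to release its flow and resume the algorithm until the network is saturated again. This avoids a restart, and it only adds flow to the remaining commodities. No fairness guarantee is proved for the outcome.

Max-min fair rates, however, can fall after a departure. Take two unit-capacity links in series and K commodities of equal weight. Commodity 1 uses both links, commodity 2 uses the second, and all others use the first. Commodity 2 has fair rate 1 − 1/(K−1). If it initially receives a 1 − ε fraction of this rate and keeps it, then commodity 1 never exceeds ε + 1/(K−1). Yet once the others leave, both fair rates are 1/2.

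A better scheme would hold capacity in reserve, or would cut a few rates. We determine how far either remedy can go. Table I gives the results for polynomially bounded instances.

| Total number of rate cuts | Best ratio | Lower bound | Upper bound |
|---|---|---|---|
| None, or K^θ with θ < 1 | Θ(log² K) | Theorem 1 | Theorem 2 |
| K^θ with 1 < θ < 2 | Θ(log K) | Theorem 4 | Theorem 3 |
| K² | 1 | | Recomputation |

TABLE I. COORDINATE-WISE RATIO FOR FIXED θ, WITH REROUTING NOT COUNTED AS A CUT

In our lower bounds every commodity has exactly one path. Rerouting is therefore useless, and the locally and globally optimal vectors distinguished in [1] coincide.

The difficulty in proving these bounds is that the algorithm sees every commodity at the start. Since vectors are compared after sorting, it may also choose which commodities to serve. We use departures to drive the fair vector through a sequence of tests, and choose the populations so that in each test one class of commodities is too numerous to neglect.

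**Online Fair Routing Related Works.** Coordinate-wise comparison with a fair vector goes back to Kleinberg, Rabani and Tardos [3]. For requests that arrive and never leave, Goel, Meyerson and Plotkin [4] obtained polylogarithmic ratios. The closest work to ours is that of Buchbinder and Naor [5], whose bounds for arrivals are also essentially a product of two logarithms. From these papers we take the decomposition into rate levels. From [5] we take the goal of matching the optimal number of requests at each level with logarithmic overload. Their lower bounds rely on requests that have not yet been seen, and their algorithms do not treat departures. When tasks both arrive and leave, and cannot be reassigned, even load balancing has a polynomial lower bound [6].

Exponential link lengths are standard [7], [8], and repeatedly narrowing a set of loaded resources is a familiar adversary strategy [9]. The trade-off between fairness and disruptions has been studied for a single resource [10], [11]. There, unlike in a network, a departure never lowers a weighted fair share.

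Section II states the model and the gate lemma used in all our lower bounds. Section III proves the main lower bound, and Section IV gives the matching algorithm. Section V treats larger budgets of cuts.

## II. DEFINITIONS, MODEL, AND TOOLS

### A. Fairness under Departures

An instance is a directed network with m links of capacities $c(a)$, together with K commodities $(s_i,t_i,d_i)$. Each commodity has at least one path and may split its flow. Capacities and weights $d_i$ are integers in $[1,U]$. Put $N=\max(m,K,U,2)$.

Commodities depart one at a time, and those that remain are *live*. An *online algorithm* knows the instance but not the order of departures. At the start, and after each departure, it outputs a feasible flow for the live commodities.

**Definition 1** *The normalized rate of a commodity with rate $\rho_i$ is $x_i=\rho_i/d_i$. The fair vector $x^*$ is the feasible vector of normalized rates of the live commodities that is lexicographically largest when sorted in increasing order.*

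The fair vector is unique, since the feasible set is convex. Write $x_{(p)}$ for the p-th smallest entry of x.

**Definition 2** *An allocation is α-competitive if $x_{(p)}\ge x^*_{(p)}/\alpha$ for all p. An algorithm is α-competitive if all its outputs are.*

This is the coordinate-wise criterion of [1, Definition 5], applied to sorted vectors. It is weaker than the same requirement for each commodity separately, so our lower bounds hold under both readings.

**Definition 3** *A cut occurs each time a live commodity receives a smaller rate than in the preceding output.*

We use the standard bottleneck property [2]. When paths are unique, each commodity in the fair allocation has a *bottleneck*: a saturated link on its path on which no commodity has a larger normalized rate.

### B. Gates and Tests

A *core* is an instance with J commodities, called *clients*, that has the following properties.

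1. Every client has exactly one path.
2. Every link is either *tight*, with capacity C, or *ample*, with capacity $(J+1)C$.
3. The clients are partitioned into *bundles*. Each bundle has its own source node, with no incoming links, and all its clients cross a common tight link.
4. The clients crossing any tight link have total weight at most C/2.

A bundle sends at most C, and an ample link is never saturated. In every construction we attach the bundle sources, and a private sink for each client, by ample links. Source-sink pairs are thus distinct, as [1] requires.

A *test* is a pair $(Z,t)$, where Z is a union of bundles whose total weight on each tight link is at most $2C/t$.

Given a sequence of tests, we extend the core as follows. For each bundle, and each maximal run of consecutive tests whose sets Z exclude it, we create a *gate*. A gate consists of a main link $(u,v)$ and a side link $(w,u)$, both of capacity 2C, and two *control* commodities:

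- a *blocker* from w to v, of weight 2C;
- a *guard* from w to u, of weight 4C.

The main links of a bundle are placed in series in front of its source, and the source is moved to the start of this chain. The guard departs just before the run, and the blocker departs just after it. Clients may depart arbitrarily between tests.

The extension preserves uniqueness of paths, and it turns a tree into a tree. In every feasible allocation, each control has normalized rate at most 1.

**Lemma 1** *At the time of a test $(Z,t)$, every live client in Z has $x_i^*\ge t/4$. If $t>4\alpha$ and z live clients lie outside Z, then an α-competitive allocation leaves at most z live clients with normalized rate below $t/(4\alpha)$.*

*Proof:* Consider a gate in the fair allocation.

If both controls are live, the guard's bottleneck is the side link. The blocker's normalized rate is then at most the guard's, and hence at most 1/3. The main link carries at most $2C/3+C<2C$. If neither control is live, it carries at most C. In both cases it is unsaturated.

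Suppose only the blocker is live, and a client crossing the gate has positive rate. Then the blocker sends less than 2C, so its bottleneck is the main link. The client's normalized rate is therefore at most the blocker's, which is at most 1.

Every client outside Z crosses a gate in this last state. By property 4, these clients use at most C/2 of any tight link. A client in Z crosses no gate in this state, so its bottleneck is a tight link. On that link the members of Z send at least C/2 and have weight at most $2C/t$. The largest normalized rate there is at least $t/4$, which proves the first claim.

Let q be the number of live controls. At most $z+q$ entries of $x^*$ are below $t/4$, so at most $z+q$ entries of x are below $t/(4\alpha)$. Since $t/(4\alpha)>1$, the controls account for q of these entries. ∎

**Unit-weight controls.** We may replace a control of weight W by W unit-weight copies, each entering w through a private link of capacity 1. By symmetry and uniqueness, the copies have equal fair rates. The private links are unsaturated in both places where the proof identifies a control's bottleneck. Indeed, 4C guard copies share capacity 2C, and 2C blocker copies share capacity 2C with a client of positive rate. Lemma 1 therefore still holds.

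**Why sorting is needed.** Put J unit-weight clients on one tight link with $C=2J$, each in its own bundle, and run the tests $(\{i\},2C)$ in turn. Each client needs at most two gates, so $K\le5J$. Each has fair rate at least C/2 at some time. Hence an algorithm without cuts that always gives *every commodity* a 1/α fraction of its own fair rate has $\alpha\ge J/2\ge K/10$. Ratio K is achieved trivially, by giving each commodity 1/K of its maximum flow.

## III. THE LOWER BOUND FOR FEW CUTS

The construction has n² classes of clients. Each class is forced in turn to take an Ω(1/α) share of an average link. One link then retains a group of clients from every class.

### A. The Construction on a Tree

Fix integers $n\ge2$ and $g\ge1$, and put
$$B=10,\qquad C=gB^{4n},\qquad \lambda_k=B^{n+k}\quad(k=1,\dots,n).$$
The tight links form a line of $B^{2n}$ links. For $j=1,\dots,n$, divide the line into consecutive *blocks of order j*, each of $B^{2j}$ links.

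For each block I of order j, and each k, create a *group* $(I,k)$ of $gB^{j+k}$ clients of weight $B^{3n-j-2k}$. They enter the line at the start of I and leave at its end. We say that they have *order* j and *type* $(j,k)$. Each group is a bundle of total weight $C/\lambda_k$.

A tight link is crossed by one group of each type. Their total weight is at most $nC/(9B^n)\le C/2$, so this is a core.

Let $Z_{jk}$ consist of the clients whose types $(j',k')$ satisfy
$$|j'-j|\le 2(k'-k).$$
Its weight on a tight link is at most
$$\frac{C}{\lambda_k}\sum_{u\ge0}(4u+1)B^{-u}=\frac{130}{81}\cdot\frac{C}{\lambda_k}.$$
Hence $(Z_{jk},\lambda_k)$ is a test, which we call test $(j,k)$.

The departures proceed in rounds $j=1,\dots,n$. Round j runs the tests $(j,1),\dots,(j,n)$. After round $j<n$, every block of order $j+1$ chooses one of its sub-blocks of order j, uniformly and independently. All clients of order at most j in the unchosen sub-blocks depart. The sequence of tests is fixed, so the gates do not depend on these choices.

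**Lemma 2** *At test $(j,k)$ there are $M=gB^{2n-j+k}$ live clients of type $(j,k)$, and fewer than M/2 live clients outside $Z_{jk}$.*

*Proof:* For $j'\ge j$, all $B^{2(n-j')}$ blocks of order $j'$ still have their groups. For $j'<j$, induction on the rounds shows that exactly one block of order $j'$ retains its groups inside each block of order j. There are $B^{2(n-j)}$ such blocks. In both cases the number of live clients of type $(j',k')$ is
$$M\,B^{(k'-k)-|j'-j|}.$$
Put $u=k'-k$ and $v=j'-j$. The number of live clients outside $Z_{jk}$, divided by M, is at most
$$\sum_{u<0}\sum_{v\in\mathbb Z}B^{u-|v|}+\sum_{u\ge0}\sum_{|v|>2u}B^{u-|v|}=\frac{11}{81}+\frac{20}{81}<\frac12.$$
∎

**Lemma 3** *On this instance, an α-competitive online algorithm that makes at most g cuts has $\alpha\ge n^2/9$.*

*Proof:* We may assume $\alpha\le n^2$, so that $\lambda_k>4\alpha$ for all k. Call a client of type $(j,k)$ *served* if its normalized rate at test $(j,k)$ is at least $\lambda_k/(4\alpha)$. By Lemmas 1 and 2, at least half the clients of each type are served.

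Let $I_n$ be the whole line, and let $I_j$ be the sub-block chosen by $I_{j+1}$. The groups $(I_j,k)$ never depart, and all of them cross $I_1$. Let $Y_{jk}$ be the served fraction of group $(I_j,k)$.

The block $I_j$ depends only on choices made after round j. It is therefore uniform among the blocks of order j, and independent of all outputs up to the end of that round. Groups of the same type have equal size, so $\mathbb E[Y_{jk}]\ge1/2$.

Every group has at least $100g$ members, and at most g clients are ever cut. At the end, the capacity constraint on a link of $I_1$ gives
$$C\ \ge\ \sum_{j,k}\Big(Y_{jk}-\frac1{100}\Big)\frac{C}{\lambda_k}\cdot\frac{\lambda_k}{4\alpha}. \tag{1}$$
Taking expectations yields $\alpha\ge0.49\,n^2/4\ge n^2/9$. ∎

The departure order is independent of the algorithm. The proof therefore also covers randomized algorithms that always respect the capacities and the cut budget, but are α-competitive only with probability 1/2 at each time. In that case $\mathbb E[Y_{jk}]\ge1/4$ and $\alpha\ge n^2/17$.

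### B. Removing the Weights

We replace a client of weight W by a unit-weight client that must traverse its block W times, in parallel copies of the line. A convexity argument in the style of Behrend [12] excludes shortcuts.

Choose an integer $L\ge n^4B^{3n}$ and put $g=L^3$. Take $8g$ copies of the line, called *lanes*, indexed by $\{1,\dots,2L\}^3$. Their tight links have capacity $C_0=B^{4n}$. Consecutive tight links are separated by an ample link, so different blocks of the same order share no node.

Number the types $\sigma=1,\dots,n^2$ and put $v_\sigma=(1,\sigma,\sigma^2)$. For type $(j,k)$ with number σ, write $W=B^{3n-j-2k}$. For each block I of order j, add the following.

- Whenever $y$ and $y+v_\sigma$ are lanes, add an ample *return link* from the end of I in lane $y$ to the start of I in lane $y+v_\sigma$.
- For each $y\in\{1,\dots,L\}^3$, add a bundle of $B^{j+k}$ unit-weight clients. They enter at the start of I in lane $y$ and leave at the end of I in lane $y+(W-1)v_\sigma$. This lane exists by the choice of L.

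These g bundles form the group $(I,k)$, which again has $gB^{j+k}$ clients. We use the same tests and departures as before, with unit-weight controls.

**Lemma 4** *This instance has unique paths. On it, an α-competitive online algorithm that makes at most g cuts has $\alpha\ge n^2/72$.*

*Proof:* Suppose a path of a type-σ client uses return links of types $\sigma_1,\dots,\sigma_r$. Only return links change lanes, so
$$\sum_{e=1}^r(1,\sigma_e,\sigma_e^2)=(W-1)(1,\sigma,\sigma^2).$$
Hence $r=W-1$ and $\sum_e(\sigma_e-\sigma)^2=0$. All these return links thus have type σ. Each stays within one block of order j, so a path that moves beyond I cannot come back. The path is therefore unique, and it traverses I in W different lanes.

A tight link is crossed by at most W bundles of a given group. Their weight is at most $WB^{j+k}=C_0/\lambda_k$. The core and test conditions follow as before, with $C_0$ in place of C. The populations are unchanged, so Lemma 2 and the bound $\mathbb E[Y_{jk}]\ge1/2$ still hold.

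Fix a tight link of $I_1$ and sum its capacity constraints over all lanes. Each client is counted W times, so (1) becomes
$$8gC_0\ \ge\ \sum_{j,k}\Big(Y_{jk}-\frac1{100}\Big)\frac{gC_0}{4\alpha}.$$
Taking expectations proves the claim. ∎

**Theorem 1** *Fix $0\le\theta<1$. There are arbitrarily large instances with unique paths and $N\le K^4$ on which every online algorithm making at most $K^\theta$ cuts has ratio $\Omega(\log^2K)$. The instances can be chosen either to be trees or to have unit weights.*

*Proof:* In both constructions,
$$gB^{3n-1}\le J<K\le g\,2^{bn}$$
for an absolute constant b. The tight capacity is at most $J^2$, so all capacities and weights are at most $K^3$. There are $O(K^2)$ links. Thus $N\le K^4$ for large n.

Choose an admissible $g=2^{O(n)}$ with $g^{1-\theta}\ge2^{bn}$, where the implied constant depends on θ. Then $K^\theta\le g$ and $\log K=O(n)$. Lemmas 3 and 4 give the result. ∎

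## IV. QUOTA - AN OPTIMAL ALGORITHM WITHOUT CUTS

### A. Reduction to One Rate Level

Let $F_i$ be the maximum flow of commodity i alone, so that $1\le F_i\le mU$. Giving each commodity $F_i/K$ is feasible. Hence all entries of $x^*$ always lie in $[1/(KU),\,mU]$.

A *level* is a power of two in $(1/(2KU),\,mU]$. There are $H=O(\log N)$ levels. A set of commodities is *t-routable* if its members can simultaneously receive the rates $td_i$. The set $Q_t=\{i:x_i^*\ge t\}$ is t-routable.

**Lemma 5** *Suppose that for each level t we have a set $S_t$ of live commodities with $|S_t|\ge|Q_t|$. Suppose also that we have a flow giving each $i\in S_t$ rate $td_i$ and using at most $\beta c(a)$ on each link a. Then the sum of these flows, divided by $\beta H$, is feasible and $2\beta H$-competitive.*

*Proof:* Feasibility is immediate. Let $K'$ commodities be live, and choose the level t with $t\le x^*_{(p)}<2t$. Then $|S_t|\ge|Q_t|\ge K'-p+1$. Every member of $S_t$ has normalized rate at least $t/(\beta H)$, so $x_{(p)}\ge x^*_{(p)}/(2\beta H)$. ∎

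### B. The Algorithm for One Level

QUOTA (Fig. 1) runs separately for each level t. It *admits* a commodity i by giving it a flow of value $td_i$, which stays fixed until i departs. The set $S_t$ consists of the live admitted commodities. A live commodity is *waiting* if it has not been admitted and $F_i\ge td_i$.

Let $u(a)$ be the flow of $S_t$ on link a, divided by $c(a)$. Define
$$l(a)=\frac{(5/4)^{u(a)}}{c(a)},\qquad D=\sum_a c(a)\,l(a).$$
The *price* of a waiting commodity i is the minimum l-cost of a flow of value $td_i$ that, by itself, respects the original capacities.

The algorithm works in phases. Phase r has a price ceiling $\pi_r$ and a quota $q_r$. When all waiting commodities are expensive, few of them can be routed together. This remains true after later departures, even if the prices fall. It therefore suffices to keep that many of them admitted, replacing those that leave.

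```
QUOTA(t)
1. r = 0;  q_0 = K;  π_0 = m/K
2. At the start, and after releasing the flow of each
   departing commodity:
3.   while some commodity is waiting, and fewer than q_r
     live commodities were admitted in phase r, do
4.     if a waiting commodity has price at most π_r then
5.       admit it along its minimum-cost flow
6.     else
7.       q_{r+1} = floor(D / π_r);  π_{r+1} = 2 π_r
8.       r = r + 1
```
Fig. 1. QUOTA for one rate level

**Lemma 6** *Whenever the loop stops, $|S_t|\ge|Q|$ for every t-routable set Q of live commodities.*

*Proof:* Let R be the set that was waiting when the current phase r began. We claim that $|Q\cap R|\le q_r$. This is clear for $r=0$.

For $r>0$, use the lengths at the beginning of the phase. Every member of R had price above $\pi_{r-1}$. A feasible routing of $Q\cap R$ costs at most D in total, and each commodity's part costs at least its price. Hence $|Q\cap R|\le\lfloor D/\pi_{r-1}\rfloor=q_r$.

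All members of $Q\setminus R$ were admitted before phase r. When the loop stops, either nobody is waiting, in which case $Q\subseteq S_t$, or $S_t$ contains $q_r$ members of R. In both cases $|S_t|\ge|Q|$. ∎

**Lemma 7** *There are $O(\log K)$ phases, and at all times $u(a)=O(\log(2mK))$ on every link.*

*Proof:* Let $p_i$ be the price of i when it was admitted. We first show that
$$D\le m+\frac14\sum_{i\in S_t}p_i. \tag{2}$$
Start from the empty network, where $D=m$, and insert the flows of the current set $S_t$ in their order of admission. Just before i is inserted, all lengths are at most what they were at its admission. Its flow raises $u(a)$ by some $\delta(a)\in[0,1]$. Since $(5/4)^\delta-1\le\delta/4$ on $[0,1]$, the insertion raises D by at most $p_i/4$. This proves (2).

At most $q_s$ live commodities were admitted in phase s. Throughout phase r, therefore,
$$D\le\Phi_r:=m+\frac14\sum_{s\le r}q_s\pi_s .$$
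We have $\Phi_0=5m/4$. For $s\ge1$, line 7 gives $q_s\pi_s\le2\Phi_{s-1}$, so $\Phi_s\le\frac32\Phi_{s-1}$. It follows that
$$q_{r+1}\le\frac{\Phi_r}{\pi_r}\le\frac54K\Big(\frac34\Big)^r .$$
A phase with quota zero never ends, so $r\le\log_{4/3}(5K/4)+2$. Finally,
$$(5/4)^{u(a)}\le D\le\tfrac54m\,(3/2)^r,$$
which gives the bound on $u(a)$. ∎

**Theorem 2** *For every instance there is a deterministic $O(\log^2N)$-competitive online algorithm that never decreases the flow of a live commodity on any path.*

*Proof:* Run QUOTA at every level and apply Lemma 5, with β equal to the bound from Lemma 7. Lemma 6 gives $|S_t|\ge|Q_t|$. The scaling factor $\beta H=O(\log^2N)$ is fixed in advance, and the flow of a live commodity changes only by additions. ∎

The algorithm uses only single-commodity flow computations and never computes the fair vector.

## V. ALGORITHMS WITH MANY CUTS

### A. Saving One Logarithm

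For each level t, we now maintain $S_t=X\cup Y$, where X and Y are t-routable and initially empty. Each member of $S_t$ receives rate exactly $td_i$ at this level, so Lemma 5 applies with $\beta=2$.

At the start, and after removing each departing commodity, compute $Q_t$, for example with the exact algorithm of [1]. If $|S_t|\ge|Q_t|$, do nothing. Otherwise, name the two sets so that X contains at least half of $S_t\setminus Q_t$, and replace Y by $Q_t$.

**Theorem 3** *If rerouting is allowed, this algorithm is $O(\log N)$-competitive on every instance and makes $O(K\log N)$ cuts in total.*

*Proof:* After each update $|S_t|\ge|Q_t|$, so the ratio is at most 4H.

Consider a replacement, and let $e=|S_t\setminus Q_t|$ just before it. At most $e/2$ commodities are dropped from $S_t$. The new set has size at least $|Q_t|+e/2$, which exceeds the old size by more than $e/2$. Thus the number of drops is at most the growth of $|S_t|$.

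The size of $S_t$ decreases only through departures. Its total growth is its final size plus the number of departures from it, which is at most K. Every cut requires a drop at some level, so there are at most KH cuts. ∎

### B. The Cost of the Last Logarithm

Fix integers $g,h\ge1$ and take one tight link of capacity $C=g4^{3h}$. For $k=1,\dots,h$, bundle k has $g4^k$ clients of weight $4^{2h-2k}$. Its total weight is $C/\mu_k$, where $\mu_k=4^{h+k}$. These weights sum to less than C/2, so this is a core.

Let $Z_k$ be the union of bundles $k,\dots,h$. Its weight is at most $\frac43C/\mu_k$, so $(Z_k,\mu_k)$ is a test. A *cycle* runs these tests for $k=1,\dots,h$. We run g cycles, during which no client departs.

Each bundle needs at most one gate per cycle. Hence
$$K\le\tfrac43g4^h+2gh\le2g4^h.$$
The network is a tree. Since $J\ge g4^h$, we have $C\le J^3$ and $N\le K^4$.

**Theorem 4** *Fix $0\le\theta<2$. There are arbitrarily large weighted tree instances with $N\le K^4$ on which every algorithm making at most $K^\theta$ cuts has ratio $\Omega(\log K)$, even if it knows the order of departures.*

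*Proof:* Suppose $\alpha\le h/10$, so that $\mu_k>4\alpha$. Fewer than $g4^k/3$ clients lie outside $Z_k$. By Lemma 1, at test k at least 2/3 of bundle k has normalized rate at least $\mu_k/(4\alpha)$.

Suppose some cycle contains at most g cuts. Every bundle has at least $4g$ members. At the last test of that cycle, a fraction of at least $2/3-1/4=5/12$ of every bundle k therefore still has normalized rate at least $\mu_k/(4\alpha)$. The tight link then carries at least
$$h\cdot\frac5{12}\cdot\frac{C}{4\alpha}\ \ge\ \frac{50}{48}\,C,$$
which is infeasible. Hence there are more than $g^2$ cuts in total.

Take $g=\lceil(2\cdot4^h)^{2/(2-\theta)}\rceil$. Then $g^2\ge K^\theta$ and $\log K=O(h)$. An algorithm within the budget must therefore have $\alpha>h/10=\Omega(\log K)$. ∎

Recomputing the fair vector after every departure makes fewer than $K^2$ cuts and has ratio 1. This completes Table I.

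## VI. CONCLUDING REMARKS

On polynomially bounded instances, handling departures by releasing and adding flow, as proposed in [1], can be made $O(\log^2K)$-competitive, and this order is optimal. Improving the order requires $K^{1-o(1)}$ rate cuts, and going below $\log K$ requires $K^{2-o(1)}$.

We have not determined the best ratio for a budget of Θ(K) cuts, or for undirected networks with unit weights. QUOTA is presented as a centralized algorithm, and the synchronization needed to distribute it remains to be studied.
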